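# Balancedness of Orthogonality-Promoting Metric Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonality-promoting regularizers are used in distance metric learning to keep rare classes from being neglected. The main theorem of Xie, Wu, Zhu and Xing (2018) supports this practice by bounding an imbalance factor in terms of the log-determinant divergence (LDD) or the von Neumann divergence (VND). Its proof takes seven lemmas, and the statement is false as printed. In this paper, we (1) give a short proof of the corrected theorem, based on one application of Jensen's inequality; (2) obtain explicit thresholds for the regularization parameter and the margin; (3) show by counterexample that each correction is needed. Once two definitions are read as the original proof uses them, the LDD bound holds in full. The VND bound holds exactly on an explicit range of the regularization parameter. Beyond that range it can fail, but only by a factor below 1.06.

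## 1 Introduction

Distance metric learning (DML) seeks a matrix $A\in\mathbb R^{R\times D}$ for which $\|Ax-Ay\|$ is small within a class and large across classes. When class frequencies are skewed, the learned metric may separate the common classes and merge the rare ones. Xie et al. [1, Theorem 1] state that this does not happen if the rows of $A$ are pushed toward orthonormality and the noise is small.

Their proof aims to show that the row space of the optimal $A$ contains every difference of class means. This approach has two drawbacks. First, it is long. It constructs an extremal basis, proves a weighted maximum principle by induction and summation by parts, restricts that principle to a hyperplane, and perturbs from the noiseless case. Second, the containment is false, because arbitrarily small noise can tilt the row space.

We instead fill the kernel of $A^\top A$ with the identity and restrict the result to an $R$-dimensional subspace containing the mean differences. This does not increase the regularizer, and it gives each mean difference back exactly the part that $A$ discarded. If $A$ is optimal, that part must be of the order of the noise.

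The contributions are as follows.

- We prove the LDD bound of [1], and the VND bound up to a factor that tends to 1 with the noise (Theorem 1). The proof needs no induction, no eigenvalue comparison theorem and no separate noiseless case.
- We remove that factor on an explicit range of the regularization parameter (Theorem 2).
- We show that the printed statement is false, so it cannot be proved without corrections (Theorem 3).

The generalization bound in [1] is a separate result and is not treated here.

## 2 Related Works

### 2.1 Regularized Metric Learning

The model, the imbalance factor and the form of the bounds come from [1]. So does the plan of comparing the optimum with a matrix adapted to the class means and then bounding a condition number. We know of no other proof of that theorem and no earlier correction.

Ji et al. [2] solve a linear contrastive problem with a quadratic regularizer by eigen-decomposition, and study subspace recovery under heteroskedastic noise. Hu [3] analyzes rank-constrained LogDet metric learning by rotating a used direction toward an unused one.

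### 2.2 Compression of Spectral Regularizers

The closest precedent for our argument is the representer theory of Jain et al. [4], which reduces metric learning with convex spectral regularizers to the span of the data. The form of Jensen's inequality that we use is known as Peierls' inequality [5]. Passing from a trace deficit to a subspace angle is familiar from the curvature lemma of Vu and Lei [6]. Our addition is the padding step, which makes compression useful under a rank constraint. The facts we need from these works are proved below.

## 3 Preliminaries

**Data model.** There are $K\ge2$ classes, with probabilities $p_k>0$ and distinct means $\mu_k\in\mathbb R^D$ satisfying $\|\mu_j-\mu_k\|\le B_0$. A dissimilar pair has labels $(j,k)$, $j\ne k$, with probability $p_{jk}=p_jp_k/(1-\sum_lp_l^2)$. The common label of a similar pair may have any law. Given the labels, $x$ and $y$ are drawn independently from their classes. We write $z=x-y$, and $\mathbb E_s,\mathbb E_d$ for expectations over similar and dissimilar pairs.

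**Objective.** For $R\le D$, let $A^*$ be any minimizer of $L+\gamma\Omega$, where

$$L(A)=\mathbb E_s\|Az\|^2+\mathbb E_d(\tau-\|Az\|^2)_+,\qquad \Omega(A)=\operatorname{tr}\varphi(AA^\top).$$

For VND, $\varphi(x)=x\log x-x+1$. For LDD, $\varphi(x)=x-\log x-1$. Both functions are convex and nonnegative, with $\varphi(1)=0$. Minimizers exist because the objective is lower semicontinuous and coercive. Let $\lambda_1\ge\dots\ge\lambda_R$ be the eigenvalues of $A^*A^{*\top}$.

**Imbalance factor.** With $d_{jk}=\|A^*(\mu_j-\mu_k)\|^2$, put

$$\eta=\frac{\max_{j\ne k}d_{jk}}{\min_{j\ne k}d_{jk}},\qquad C=\frac{\max_{j\ne k}\|\mu_j-\mu_k\|^2}{\min_{j\ne k}\|\mu_j-\mu_k\|^2}.$$

The function $f(c)=c^{1/(c+1)}(1+1/c)$ has logarithmic derivative $-(\log c)/(c+1)^2$, so it decreases from 2 to 1 on $[1,\infty)$. Using this branch, set $g(t)=f^{-1}(2-t)$ for $0\le t<1$.

**Signal and noise.** Let $\mathcal G=\operatorname{span}\{\mu_j-\mu_k\}$, and let

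$$S=\sum_{j\ne k}p_{jk}(\mu_j-\mu_k)(\mu_j-\mu_k)^\top,\qquad \sigma^2=\max_k\mathbb E\big[\|x-\mu_k\|^2\mid\text{class }k\big].$$

Let $\beta$ be the smallest positive eigenvalue of $S$, and put $\rho=\sigma^2/\beta$. The range of $S$ is $\mathcal G$, so

$$S\succeq\beta uu^\top\ \text{ for every unit }u\in\mathcal G,\qquad \beta\le\operatorname{tr}S\le B_0^2.\tag{1}$$

## 4 Theoretical Analysis

### 4.1 Analysis of Balancedness

Theorem 1 of [1] assumes that $R\ge K-1$, that $A^*$ has full rank, that $\gamma$ and $\tau$ exceed thresholds depending on the classes, and that

$$\xi\le\frac14\left(-B_0+\sqrt{B_0^2+\frac{\lambda_{K-1}\beta_{K-1}}{2\sum_i\lambda_i}}\right).\tag{2}$$

It concludes that $\eta\le4Ce^{\Omega(A^*)}$ for LDD, and that $\eta\le Cg(\Omega(A^*))$ for VND whenever the right side is defined.

We read the two quantities in (2) as the proof in [1] uses them.

- **$\xi=\sigma$.** The printed definition is the first moment $\max_k\mathbb E\|x-\mu_k\|$. The proof, however, speaks of the second moment and bounds it by $\xi^2$.
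- **$\beta_{K-1}=\beta$.** The printed definition lists the positive eigenvalues of $S$ in increasing order, whereas the proof requires decreasing order.

Since $\lambda_{K-1}/\sum_i\lambda_i\le1/(K-1)$, rearranging and squaring (2) gives

$$\sigma\le\frac{\beta}{16(K-1)B_0},\qquad\text{and hence, by (1),}\qquad\rho\le\frac1{256}.\tag{3}$$

We assume only the last inequality, which involves neither $A^*$ nor $R$.

**Theorem 1.** *Suppose $R\ge K-1$, $\gamma\ge4B_0^2$, $\tau\ge6B_0^2$ and $\rho\le1/256$. Then $A^*$ has full rank, and the following bounds hold.*

- *For LDD,*
$$\eta\le2.4\,C\le4Ce^{\Omega(A^*)}.$$
- *For VND, if $\Omega(A^*)<1$,*
$$\eta\le\frac{C\,g(\Omega(A^*))}{1-14\rho}.$$

One may take $B_0=\max\|\mu_j-\mu_k\|$, so the thresholds depend on the means alone. The factor $(1-14\rho)^{-1}$ is below 1.06, and it equals 1 when there is no noise. It can also be dropped when $\gamma$ is not too large.

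**Theorem 2.** *In the VND case of Theorem 1, suppose also that $\gamma\sigma^2\le\beta^2/50$. Then $\eta\le Cg(\Omega(A^*))$.*

Under (2) this range of $\gamma$ is never empty. By (3), it contains $[4B_0^2,\,5(K-1)^2B_0^2]$.

### 4.2 Necessity of the Corrections

**Theorem 3.** *In each case below there are fixed, finitely supported class distributions, with $K=D=3$ and $R=2$, such that for all sufficiently large $\gamma$ and $\tau$ the hypotheses of [1, Theorem 1] hold and the indicated conclusion fails.*

1. *If $\xi$ is the first moment, both bounds fail.*
2. *If $\beta_{K-1}$ is the largest eigenvalue of $S$, both bounds fail, even with $\xi=\sigma$.*
3. *If $\xi=\sigma$ and $\beta_{K-1}=\beta$, the bound $\eta\le Cg(\Omega(A^*))$ fails. Here $\sigma>0$ can be arbitrarily small.*

Thus both readings in Section 4.1 are needed. Even with them, the VND bound requires a change, such as the factor in Theorem 1 or the upper limit on $\gamma$ in Theorem 2.

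## 5 Conclusions

Balancedness under orthogonality-promoting regularization follows from one comparison: pad the learned metric with the identity, then compress it to a subspace containing the mean differences. This proves the LDD bound of Xie et al. under their intended hypotheses, with explicit thresholds. It also proves their VND bound up to a small noise correction, which cannot be omitted in general.

## Appendix A. Proof of Theorem 1

### A.1 Main Argument

We state three lemmas and deduce the theorem, then prove the lemmas. The first one locates the spectrum.

**Lemma 1.** *For any $\gamma,\tau>0$, every $\lambda_i$ is positive and satisfies $\gamma|\varphi'(\lambda_i)|\le\mathbb E_s\|z\|^2+\mathbb E_d\|z\|^2$.*

The second says that the loss is affine in $A^\top A$, up to noise.

**Lemma 2.** *If $A^\top A\preceq\frac32I$ and $\tau\ge3B_0^2$, then*
$$-3\sigma^2\le L(A)-\tau+\operatorname{tr}(SA^\top A)\le6\sigma^2.$$

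The third supplies the competitor. Let $\Pi$ be the orthogonal projector onto $\ker A^*$, and put

$$M=A^{*\top}A^*,\qquad N=M+\Pi.$$

The eigenvalues of $N$ are $\lambda_1,\dots,\lambda_R$ and $D-R$ ones, so $\operatorname{tr}\varphi(N)=\Omega(A^*)$. Let $a$ and $b$ be the largest and smallest of these eigenvalues.

**Lemma 3.** *If $R\ge K-1$, there is $\tilde A\in\mathbb R^{R\times D}$ with $\Omega(\tilde A)\le\Omega(A^*)$, $\tilde A^\top\tilde A\preceq aI$, and $\|\tilde Au\|^2=u^\top Nu$ for all $u\in\mathcal G$.*

*Proof of Theorem 1.* The right side in Lemma 1 is at most $B_0^2+4\sigma^2\le\frac43B_0^2$. Hence $|\varphi'(\lambda_i)|\le\frac13$. As $\varphi'(x)$ is $\log x$ or $1-1/x$, we get $\frac23\le b\le a\le\frac32$.

Since $\Omega(\tilde A)\le\Omega(A^*)$, optimality gives $L(A^*)\le L(\tilde A)$. Apply Lemma 2 to both matrices, noting that $\operatorname{tr}(S\tilde A^\top\tilde A)=\operatorname{tr}(SN)$:

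$$\tau-\operatorname{tr}(SM)-3\sigma^2\le\tau-\operatorname{tr}(SN)+6\sigma^2.$$

Thus $\operatorname{tr}(S\Pi)\le9\sigma^2$. By (1), every unit $u\in\mathcal G$ satisfies

$$u^\top\Pi u\le9\rho.\tag{4}$$

Therefore $\|A^*u\|^2=u^\top Nu-u^\top\Pi u$ lies in $[b-9\rho,\,a]$, and

$$\eta\le\frac{Ca}{b-9\rho}\le\frac{C}{1-14\rho}\cdot\frac ab.\tag{5}$$

The middle term is at most $\frac32C/(\frac23-\frac9{256})<2.4\,C$. This proves the LDD bound.

For VND, minimizing over $x$ shows that $\varphi(x)\ge1+tx-e^t$ for every real $t$. Given $x\ge y>0$, put $c=x/y$ and $t=(\log c)/(c+1)$. Apply this inequality at $(x,t)$ and at $(y,-ct)$. The linear terms cancel, leaving

$$\varphi(x)+\varphi(y)\ge2-e^t-e^{-ct}=2-f(x/y).\tag{6}$$

If $a>b$, then $\Omega(A^*)\ge\varphi(a)+\varphi(b)$, so $a/b\le g(\Omega(A^*))$. If $a=b$, the same holds because $g\ge1$. Substituting in (5) finishes the proof. ∎

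### A.2 Proof of Lemma 1

Write $M=\sum_{i\le R}\lambda_iv_iv_i^\top$ with the $v_i$ orthonormal, and vary one $\lambda_i$ over $[0,\infty)$. Changing it by $t$ changes $\|A^*z\|^2$ by $t(v_i^\top z)^2$. The objective is therefore $\gamma\varphi(\lambda_i)$ plus a function with Lipschitz constant at most $\mathbb E_s\|z\|^2+\mathbb E_d\|z\|^2$. Its minimum is not at 0, because $\varphi'(0+)=-\infty$. At an interior minimum, $\gamma|\varphi'|$ cannot exceed that Lipschitz constant. ∎

### A.3 Proof of Lemma 2

For either kind of pair, write $z=m+n$, where $m$ is the difference of the two class means. Given the labels, $n$ has mean zero and $\mathbb E\|n\|^2\le2\sigma^2$. Hence $\mathbb E\|An\|^2\le3\sigma^2$. Using $(\tau-t)_+=\tau-t+(t-\tau)_+$, we obtain

$$L(A)-\tau+\operatorname{tr}(SA^\top A)=\mathbb E_s\|An\|^2-\mathbb E_d\|An\|^2+\mathbb E_d(\|Az\|^2-\tau)_+.$$

Since $\|Az\|^2\le2\|Am\|^2+2\|An\|^2\le\tau+2\|An\|^2$, the last term lies between 0 and $2\mathbb E_d\|An\|^2$. Both bounds follow. ∎

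### A.4 Proof of Lemma 3

As $\dim\mathcal G\le K-1\le R$, there is an $R$-dimensional subspace $W\supseteq\mathcal G$. Choose an orthonormal basis $w_1,\dots,w_R$ of $W$ that diagonalizes the quadratic form of $N$ on $W$. Put $\nu_i=w_i^\top Nw_i\in[b,a]$, and let $\tilde A$ have rows $\sqrt{\nu_i}\,w_i^\top$.

Then $\tilde A^\top\tilde A\preceq aI$, and $\|\tilde Au\|^2=u^\top Nu$ on $W$. Jensen's inequality in an eigenbasis of $N$, followed by $\varphi\ge0$, gives

$$\Omega(\tilde A)=\sum_{i\le R}\varphi(w_i^\top Nw_i)\le\sum_{i\le R}w_i^\top\varphi(N)w_i\le\operatorname{tr}\varphi(N)=\Omega(A^*).\qquad∎$$

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A and show that the inequality $a/b\le g(\Omega(A^*))$ has enough slack to absorb the noise.

Let $v$ be a unit vector in the row space of $A^*$. For $s\ge0$, the matrix $M+svv^\top$ has rank $R$ and the same kernel as $M$. The right derivative of the objective at $s=0$ is nonnegative, so

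$$0\le\mathbb E_s(v^\top z)^2-\mathbb E_d\big[(v^\top z)^2\,\mathbf 1\{\|A^*z\|^2<\tau\}\big]+\gamma\,v^\top(\log N)v.$$

If $\|A^*z\|^2\ge\tau$, then $\|z\|\ge2B_0$, and hence $\|z\|\le2\|n\|$. The indicator therefore removes at most $8\sigma^2$ from $\mathbb E_d(v^\top z)^2$, which is at least $v^\top Sv$. The first term is at most $2\sigma^2$. Consequently

$$\gamma\,v^\top(\log N)v\ge v^\top Sv-10\sigma^2.\tag{7}$$

Either $b=1$, or $b$ has an eigenvector in the row space, to which (7) applies. In both cases $b\ge1-10\sigma^2/\gamma\ge1-3\rho$, since $\gamma\ge4\beta$. Thus $b-9\rho\ge1-12\rho\ge e^{-13\rho}$.

Next take a unit $u\in\mathcal G$, and let $v$ be the normalization of $(I-\Pi)u$. By (1) and (4), $v^\top Sv\ge\beta(u^\top v)^2\ge\beta-9\sigma^2$. With $t=\log a$, inequality (7) and the hypothesis on $\gamma$ give

$$t\ge\frac{\beta-19\sigma^2}{\gamma}\ge\frac{0.9\,\beta}{\gamma}\ge45\rho.$$

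Now (5) yields $\eta\le Ce^{t+13\rho}\le Ce^{4t/3}$.

Finally, put $r=2t/3$. Appendix A gives $t\le1/3$, so $\cosh r\le9/8$ and

$$\varphi(e^r)+\varphi(e^{-r})=\int_0^r2x\cosh x\,dx\le\frac98r^2=\frac{t^2}2\le\int_0^txe^x\,dx=\varphi(a)\le\Omega(A^*).$$

By (6), $e^{4t/3}=e^{2r}\le g(\Omega(A^*))$. ∎

## Appendix C. Proof of Theorem 3

### C.1 A Common Construction

Take class probabilities $(\frac12,\frac14,\frac14)$ and means

$$\mu_1=(2,0,0),\qquad\mu_2=(0,h,0),\qquad\mu_3=(0,-h,0),\qquad0<h\le1.$$

Then $B_0=\sqrt5$ is admissible, and $S=\operatorname{diag}(\frac{16}5,\frac85h^2,0)$.

Classes 1 and 3 are point masses. Class 2 is distributed as $\mu_2+\zeta v$, where $v$ is a unit vector and $\zeta$ is a symmetric, finitely supported variable with variance $\sigma^2$.

Let a similar pair come from class 2 with any probability $s_2\le\frac14$. This covers both natural sampling rules, in which label $k$ has weight proportional to $p_k$ or to $p_k^2$. A dissimilar pair involves class 2 with probability $\frac35$, so

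$$H:=\mathbb E_dzz^\top-\mathbb E_szz^\top=S+w\sigma^2vv^\top,\qquad w=\tfrac35-2s_2\ge\tfrac1{10}.$$

Let $\gamma,\tau\to\infty$ in any manner. By Lemma 1, $A^*$ has full rank and $\lambda_1,\lambda_2\to1$. Hence $\Omega(A^*)\to0$, and the claimed bounds tend to $4C$ for LDD and $C$ for VND. If $\beta_{K-1}\ge\frac85$, the right side of (2) has limit at least $(\sqrt{5.4}-\sqrt5)/4>0.02$. In that case (2) eventually holds whenever $\xi\le0.01$.

Since $z$ is bounded, eventually $L(A^*Q)=\tau-\operatorname{tr}(HQ^\top MQ)$ for every orthogonal $Q$. Also $\Omega(A^*Q)=\Omega(A^*)$. Every limit point of $M$ is therefore a rank-two orthogonal projector $P$ maximizing $\operatorname{tr}(HP)$. If the smallest eigenvalue of $H$ is simple, with unit eigenvector $q$, it follows that

$$M\to I-qq^\top.\tag{8}$$

### C.2 The Three Cases

**Case 1.** Take $h=1$ and $v=e_3$. Let $\zeta=\pm2000$ with total probability $5\cdot10^{-6}$, and $\zeta=0$ otherwise. The first moment is $0.01$, while $\sigma^2=20$. Under either ordering, $\beta_{K-1}\ge\frac85$.

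Here $H=\operatorname{diag}(\frac{16}5,\frac85,20w)$ with $20w\ge2$, so $q=e_2$. By (8), $d_{23}\to0$ and $d_{12}\to4$. Hence $\eta\to\infty$.

**Case 2.** Take $h=10^{-3}$, $v=e_3$ and $\zeta=\pm0.01$. The largest eigenvalue of $S$ is $\frac{16}5$, and $\xi=\sigma=0.01$. Since $w\sigma^2\ge10^{-5}>\frac85h^2$, we again have $q=e_2$ and $\eta\to\infty$.

**Case 3.** Take $h=1$, $v=(e_2+e_3)/\sqrt2$ and $\zeta=\pm\sigma$, with any $0<\sigma\le0.01$. Then $\beta=\frac85$ and $C=\frac54$. With $\varepsilon=w\sigma^2/2$,

$$H=\begin{pmatrix}16/5&0&0\\0&8/5+\varepsilon&\varepsilon\\0&\varepsilon&\varepsilon\end{pmatrix}.$$

The smallest eigenvalue is simple and belongs to the lower block. Since $\varepsilon>0$, its eigenvector $q=(0,q_2,q_3)$ has $0<q_2^2<1$. By (8),

$$\eta\to\frac{5-q_2^2}{4(1-q_2^2)}>\frac54=\lim Cg(\Omega(A^*)).\qquad∎$$

In Case 3, $q$ is not orthogonal to $\mathcal G$, so the containment asserted in [1, Lemma 1] also fails. The argument given there treats a direction outside the row space as if it were orthogonal to that space.

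## References

[1] P. Xie, W. Wu, Y. Zhu and E. P. Xing. Orthogonality-promoting distance metric learning: convex relaxation and theoretical analysis. *ICML*, PMLR 80:5403–5412, 2018. Statements and numbering refer to arXiv:1802.06014.

[2] W. Ji, Z. Deng, R. Nakada, J. Zou and L. Zhang. The power of contrast for feature learning: a theoretical analysis. *JMLR* 24, 2023. arXiv:2110.02473.

[3] E. Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.

[4] P. Jain, B. Kulis, J. V. Davis and I. S. Dhillon. Metric and kernel learning using a linear transformation. *JMLR* 13, 2012. arXiv:0910.5932.

[5] E. A. Carlen. Trace inequalities and quantum entropy: an introductory course. In *Entropy and the Quantum*, Contemporary Mathematics 529, AMS, 2010.

[6] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* 41(6), 2013.
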